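\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{defn}{\bf Definition}[section]
\newtheorem{assum}{\bf Assumption}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{rem}{\bf Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Seek}{\mathrm{Seek}}
\begin{document}

\title{Prescribed-Time Nash Equilibrium Seeking without Communication and at Bounded Speed for Coordination-Free Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a Nash equilibrium (NE) can be reached exactly at a prescribed time without communication, without monotonicity, and at speeds whose bound does not depend on the cost functions. The games have compact convex private constraints, costs convex in the own action, and a continuous pseudo-gradient. They are assumed to be coordination-free, a two-point condition satisfied by all monotone games, all P-function games, and all costs whose NE is unique under every choice of private constraints. The players share a clock and have distinct labels, and each measures only its own gradient at the profile being played. For $N$ players with at most $d$ variables each and deadline $T_p$, a player whose feasible set has diameter $D$ never moves faster than $b^ND/T_p$, where $b=O(d^2N\log(2dN))$. A variant needs no knowledge of $N$ or $d$ and admits unbounded feasible sets when an NE exists. Exact arrival uses infinitely many measurements. Under the uniqueness condition, finitely many sufficiently precise measurements give any accuracy at the same speeds. Finally, no deterministic algorithm based on measurements along the played trajectory has a cost-independent speed bound on all smooth convex games with a unique NE, even with unlimited communication.
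\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{ash} equilibrium seeking asks how the players of a noncooperative game \cite{Nash} can steer their actions to an equilibrium when each knows only its own cost and constraints. Most algorithms assume a strongly monotone and Lipschitz pseudo-gradient. The usual justification is that the NE then exists and is unique. However, uniqueness holds much more widely, for instance under weighted strict monotonicity \cite{Rosen} and for P-functions \cite{GN,FP}. Gradient play can be unstable in P-function games, and the best-response methods of \cite{Scutari} require an additional condition of diagonal dominance type.

A second concern is the information that the players need. Consensus-based algorithms \cite{Ye2017,Gadjov} let an estimation layer run faster than the gradient layer, and the required separation depends on global constants. Adaptive gains remove this tuning \cite{Ye2021}, but a connected communication graph is still needed. Methods without communication converge asymptotically, to the NE or to a neighborhood of it, under diagonal dominance or monotonicity conditions \cite{Frihauf,NoComm}. In general games, uncoupled dynamics face the obstructions of \cite{Hart}, which auxiliary states overcome locally when they are designed for the game at hand \cite{Toonsi}.

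The third concern is the settling time. Fixed-time methods for potential and strongly monotone games are given in \cite{Poveda}, and prescribed-time methods in \cite{Feng,Zhao,Mudrik}. Qian \cite{Qian} combines an adaptive penalty, uncoordinated adaptive gains and the gain $\sec^2(\pi t/2T_p)$. This yields prescribed-time convergence for constrained, strongly monotone, Lipschitz games on connected undirected graphs. One motive for that gain is to avoid rapid changes of the state. Yet a time conversion leaves the orbit unchanged, so the peak speed is at least the length of the orbit divided by $T_p$. For gradient play this length is unbounded over strongly monotone games (Section \ref{ex}). The constants of the game thus leave the settling time and reappear in the speed. Bounds on the length that ignore conditioning are known for convex minimization \cite{Manselli,Gupta}, and for chasing nested convex sets \cite{Argue,Bubeck}, where one agent sees all the data.

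These three concerns lead to one question: is uniqueness of the NE, under all private constraints, already enough to reach it on time? This paper answers yes, with no communication and with a speed bound independent of the costs. Theorem \ref{main} proves this for all coordination-free games with compact constraints, a class that also contains the merely monotone games. The idea is to use deadlines in place of messages. If a subgame is certain to be solved by a known instant, a player need not be told that the others have finished, and its own gradient at that instant tells it which of its actions to discard. Theorem \ref{free} removes the knowledge of the size of the game. Theorem \ref{robust} treats finite sampling and noise under the uniqueness condition. Theorem \ref{lower} shows that uniqueness for the given constraints alone is not enough. To our knowledge, no earlier communication-free algorithm has a cost-independent speed bound, even for strongly monotone games. The bound is exponential in $N$, so the result establishes what is possible and is not a practical design.

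Several ingredients are borrowed. Solving a problem on a slice in order to discard one side of it is the principle of nested bisection for fixed points \cite{Shellman,Fearnley}. Shallow ellipsoid cuts are classical \cite{GLS}, and the separate treatment of thin directions follows \cite{Argue,Bubeck,Lee}. Hiding a zero at the end of a thin tube goes back to \cite{HPV}. The new elements are a fixed schedule that shrinks all players' sets in turn, which bounds the speed and replaces communication, and the condition under which the private cuts are valid.

Section \ref{pre} fixes the model and the class of games. Section \ref{res} presents the algorithm and proves the four theorems. Section \ref{ex} works out two examples, and Section \ref{con} concludes.

\textit{Notations:} $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm, $I$ is the identity matrix, and $[y,y']$ is a segment. For a convex set $C$, $\diam C$ is its diameter and $\dim C$ is the dimension of its affine hull. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite.

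\section{Preliminaries and Problem Description}\label{pre}
\subsection{Games and Restricted Games}
Player $i\in\mathcal V=\{1,\dots,N\}$ chooses $x_i$ in a nonempty closed convex set $\Omega_i\subseteq\mathbb R^{n_i}$ in order to minimize $J_i(x_i,x_{-i})$. Throughout, $J_i$ is convex and differentiable in $x_i$, and $F_i=\nabla_iJ_i$ is continuous on $\Omega=\prod_i\Omega_i$. The map $F=(F_1,\dots,F_N)$ is the pseudo-gradient. The sets $\Omega_i$ are compact except in Section \ref{secfree}.

\begin{defn}
A \emph{cell} is a product $K=\prod_iK_i$ of nonempty compact convex sets $K_i\subseteq\Omega_i$. For a cell $K$, or for $K=\Omega$, let $S(K)$ be the set of NEs of the game in which each player $i$ is confined to $K_i$.
\end{defn}

By convexity, a point $z\in K$ belongs to $S(K)$ if and only if
\begin{equation}\label{vi}
\ip{F_i(z)}{y-z_i}\geqslant0\quad\text{for all }y\in K_i,\ i\in\mathcal V .
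\end{equation}
A continuous variational inequality on a nonempty compact convex set has a nonempty compact solution set \cite[Cor.~2.2.5]{FP}. Hence $S(K)$ is nonempty and compact for every cell.

\subsection{Prescribed-Time Seeking at Bounded Speed}
An algorithm is \emph{communication-free} if the motion of player $i$ is determined by the common time $t$, the design parameters, the label $i$, the set $\Omega_i$, the initial action $x_i(0)$, and past values of $F_i(x(t))$. A player does not observe the other actions and cannot evaluate its gradient at a profile that is not being played.

\begin{defn}
A trajectory \emph{reaches an NE in the prescribed time $T_p$ with speeds $v_1,\dots,v_N$} if $x(t)\in\Omega$ on $[0,T_p]$, each $x_i(\cdot)$ is $v_i$-Lipschitz, and $x(T_p)\in S(\Omega)$.
\end{defn}

\subsection{Problem Description}
The goal is a communication-free algorithm whose speed bounds do not depend on $J_1,\dots,J_N$. The following condition is imposed.

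\begin{assum}\label{cf}
The game is \emph{coordination-free}: whenever $z,w\in\Omega$ satisfy
\begin{equation}\label{pair}
\ip{F_i(z)}{w_i-z_i}\geqslant0,\quad \ip{F_i(w)}{z_i-w_i}\geqslant0
\end{equation}
for all $i\in\mathcal V$, all these $2N$ inequalities are equalities.
\end{assum}

By \eqref{vi}, condition \eqref{pair} says that $z$ and $w$ are both NEs of the cell $\prod_i[z_i,w_i]$. The assumption excludes two such equilibria at one of which some player strictly resists moving toward the other, as happens in a coordination game.

\begin{lem}\label{classes}
Each of the following implies Assumption \ref{cf}.
\begin{enumerate}
\item[(a)] Every cell has a unique NE. This holds if $F$ is a P-function, that is, $\max_i\ip{F_i(z)-F_i(w)}{z_i-w_i}>0$ for $z\neq w$. In particular it holds if $F$ is strictly monotone.
\item[(b)] For some $\alpha_i>0$, the map $G=(\alpha_iF_i)_i$ is pseudomonotone, that is, $\ip{G(z)}{w-z}\geqslant0$ implies $\ip{G(w)}{w-z}\geqslant0$. In particular this holds if $F$ is monotone.
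\end{enumerate}
\end{lem}
\begin{IEEEproof}
Under (a), condition \eqref{pair} forces $z=w$. Any two NEs of a cell satisfy \eqref{pair}, and adding its two inequalities gives $\ip{F_i(z)-F_i(w)}{z_i-w_i}\leqslant0$ for all $i$. So they coincide if $F$ is a P-function.

Under (b), the first family in \eqref{pair} gives $\ip{G(z)}{w-z}\geqslant0$, hence $\sum_i\alpha_i\ip{F_i(w)}{z_i-w_i}\leqslant0$. All terms of this sum are nonnegative, so they vanish. Exchanging $z$ and $w$ completes the proof.
\end{IEEEproof}

\section{Main Results}\label{res}
\subsection{Communication-Free NE Seeking}\label{secalg}
The players know $T_p$, $N$ and a number $d\geqslant\max_in_i$. Player $i$ privately fixes $D_i>0$ with $D_i\geqslant\diam\Omega_i$. Let $M$ be the least positive integer such that
\begin{equation}\label{M}
M>1+6d^2\ln(8b^{2N}),\qquad b=2M+1 .
\end{equation}
Then $b=O(d^2N\log(2dN))$.

Steps are numbered $j=1,2,\dots$, and step $j=kN+i$, with $k\geqslant0$ and $i\in\mathcal V$, belongs to player $i$. A cell $K$ is \emph{$j$-admissible} if $\diam K_l\leqslant D_lb^{-Nk_l}$ for every $l$, where $k_l$ counts the steps before $j$ that belong to $l$. Thus $\Omega$ is $1$-admissible, and a $j$-admissible cell has diameter at most
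\begin{equation}\label{Delta}
\Delta_j=\Big(\sum\nolimits_lD_l^2\Big)^{1/2}b^{-N\lfloor(j-1)/N\rfloor},
\end{equation}
which tends to zero.

\emph{The schedule.} The routine $\Seek(r,j,K)$ takes a depth $r\geqslant0$, a step $j=kN+i$, and a $j$-admissible cell $K$ containing the current profile. It occupies a time window of length $T_pb^{1-j}$. Write $K[C]$ for $K$ with its $i$th factor replaced by $C$.

If $r=0$, nobody moves. If $r\geqslant1$, the window is divided into $b$ slots of length $T_pb^{-j}$, and player $i$ sets $C=K_i$. The first $2M$ slots form $M$ \emph{trials} of two slots each.
\begin{enumerate}
\item[(T1)] Player $i$ chooses a set $C^0\subseteq C$. In the first slot it moves at constant velocity to the nearest point of $C^0$, while the others stand still.
\item[(T2)] In the second slot all players execute $\Seek(r-1,j+1,K[C^0])$.
\item[(T3)] At the end of that slot, player $i$ reads $g=F_i(x)$ and updates $C$.
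\end{enumerate}
In the last slot all players execute $\Seek(r,j+1,K[C])$. Each call has its own variables, so the sets created inside (T2) are discarded when it ends. The algorithm is
\begin{equation}\label{algo}
\Seek(Nd,1,\Omega)\quad\text{on }[0,T_p].
\end{equation}
The times of all calls depend only on $N$, $d$ and $T_p$, and player $l$ stores only the $l$th factor of each cell.

\emph{The private rule.} It remains to specify $C^0$ and the update in (T3). Put $n=n_i$ and
\[
h=\tfrac12D_ib^{-N(k+1)},\qquad \delta=\frac{h}{4n}.
\]
Player $i$ maintains an ellipsoid
\[
E=\{y:(y-u)^\top Q(y-u)\leqslant1\}.
\]
Initially $u$ is the point of least norm in $K_i$ and $Q=(D_ib^{-Nk})^{-2}I$. Before each trial, let $W$ be the span of the eigenvectors of $Q$ with eigenvalue at least $h^{-2}$, and let $A=u+W$.

If $\diam C>2h$ and $C\cap A\neq\emptyset$, the trial is \emph{proper} and $C^0=C\cap A$. Otherwise it is \emph{idle} and $C^0=\{x_i\}$.

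If $\diam C\leqslant2h$, nothing is updated in (T3). Otherwise put $U=C$ after an idle trial, and after a proper trial put
\begin{equation}\label{U}
U=\Big\{y\in C:\ip{g}{y}<\min_{y'\in C\cap A}\ip{g}{y'}\Big\}.
\end{equation}
If $U=\emptyset$, the player \emph{stops}, which means that it replaces $C$ by $C\cap A$. If $U\neq\emptyset$, the player \emph{cuts}. By a fixed rule depending only on $(U,u,W)$, it selects a unit vector $p$ with
\begin{equation}\label{sep}
p\perp W,\qquad \ip{p}{y-u}\leqslant0\quad\text{for all }y\in U .
\end{equation}
It then replaces $(C,u,Q)$ by
\begin{equation}\label{cut}
\left\{
\begin{aligned}
C_+&=\{y\in C:\ip{p}{y-u}\leqslant\delta\},\\
u_+&=u-\tau\,Q^{-1}p/\sigma,\\
Q_+&=\Big(1+\frac1{2n^2}\Big)^{-1}\Big(Q+\frac{pp^\top}{n\sigma^2}\Big),
\end{aligned}\right.
\end{equation}
where $\sigma=(p^\top Q^{-1}p)^{1/2}$, $\beta=1/(4n)$ and $\tau=(1-\beta)/(2n+2)$.

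Three lemmas prepare the proof of the main theorem. The first two hold whatever vectors $g$ are read.

\begin{lem}\label{shrink}
A vector $p$ satisfying \eqref{sep} exists at every cut. In a proper trial, $\diam C^0\leqslant2h$ and $\dim C^0<\dim C$. After $M-1$ trials, $\diam C\leqslant2h$.
\end{lem}
\begin{IEEEproof}
At a cut, $U$ is nonempty, convex and disjoint from $A$. The orthogonal projection of $U-u$ onto $W^\perp$ is therefore a nonempty convex set that misses the origin. Weak separation in $W^\perp$ gives $p$. Since $p\in W^\perp$, we have $\sigma>h$.

Next we show that $C\subseteq E$ at all times. This holds initially and is preserved by a stop. At a cut, let $y\in C_+$ and set
\[
\xi=Q^{1/2}(y-u),\quad e=Q^{-1/2}p/\sigma,\quad s=\ip{e}{\xi}.
\]
Then $\|e\|=1$, $\|\xi\|\leqslant1$ and $-1\leqslant s\leqslant\delta/\sigma\leqslant\beta$. Hence $s^2+(1-\beta)s\leqslant\beta$, and
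\begin{align*}
&\|\xi+\tau e\|^2+\frac{(s+\tau)^2}{n}\\
&\quad=\|\xi\|^2+\frac{s^2+(1-\beta)s}{n}+\frac{(1-\beta)^2}{4n(n+1)}
\leqslant1+\frac1{2n^2}.
\end{align*}
This is the inequality $(y-u_+)^\top Q_+(y-u_+)\leqslant1$.

Every point of $E\cap A$ is within $h$ of $u$, so $\diam(C\cap A)\leqslant2h$. In a proper trial $\diam C>2h$, so $C$ is not contained in the affine space $A$. Thus $\dim(C\cap A)<\dim C$.

Finally we count the cuts. Both $W$ and $W^\perp$ are invariant under $Q$ and $pp^\top$. On $W$ we have $Q_+\preceq Q$, and on $W^\perp$ we have $Q_+\preceq2h^{-2}I$. So $Q\preceq2h^{-2}I$ always, and $\det Q$ never exceeds $(8b^{2N})^n$ times its initial value. Each cut increases $\ln\det Q$ by
\[
\ln\Big(1+\frac1n\Big)-n\ln\Big(1+\frac1{2n^2}\Big)\geqslant\frac{\ln2-1/2}{n}>\frac1{6n}.
\]
There are therefore at most $6n^2\ln(8b^{2N})<M-1$ cuts. If $\diam C>2h$ after $M-1$ trials, each of them would have ended in a cut, which is impossible.
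\end{IEEEproof}

\begin{lem}\label{speed}
Every call $\Seek(r,j,K)$ defines a trajectory on its closed window. This trajectory stays in $K$, and $x_l(\cdot)$ is Lipschitz with constant $b^lD_l/T_p$ for each $l\in\mathcal V$.
\end{lem}
\begin{IEEEproof}
We use induction on $r$, the case $r=0$ being clear. In (T1), player $i$ travels along a segment of $C$, of length at most $D_ib^{-Nk}$, in time $T_pb^{-kN-i}$. Its speed is at most $b^iD_i/T_p$. By Lemma \ref{shrink} the cell $K[C^0]$ is $(j+1)$-admissible, and it contains the current profile. The induction hypothesis therefore applies to (T2).

The update never removes $x_i$ from $C$. Indeed, a proper trial ends with $x_i\in C\cap A$, and this set survives both a stop and a cut. An idle trial leaves $C$ unchanged, by \eqref{sep} with $U=C$. Hence the cell $K[C]$ of the last slot contains the current profile, and it is $(j+1)$-admissible by Lemma \ref{shrink}.

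The same argument now applies to the trials of steps $j+1,j+2,\dots$ at depth $r$, all of which call only depth $r-1$. These trials fill the window except for its right endpoint. The trajectory extends to that endpoint because it is Lipschitz.
\end{IEEEproof}

The next lemma shows that a private cut creates no false equilibrium.

\begin{lem}\label{valid}
Let Assumption \ref{cf} hold. Suppose that a proper trial ends at $z\in S(K[C^0])$ and that $g=F_i(z)$. If the player stops, then $z\in S(K[C])$, where $C$ is the set before the update. If it cuts, then $S(K[C_+])\subseteq S(K[C])$.
\end{lem}
\begin{IEEEproof}
By \eqref{vi}, $z_i$ minimizes $\ip{g}{\cdot}$ on $C\cap A$. Thus $U=\{y\in C:\ip{g}{y-z_i}<0\}$, which proves the first claim.

For the second claim, let $w\in S(K[C_+])$ and suppose that $\ip{p}{w_i-u}=\delta$. Choose $y\in U$. If $\ip{g}{w_i-z_i}\leqslant0$, then $w_i+t(y-w_i)\in U$ for $0<t\leqslant1$. Letting $t\to0$ in \eqref{sep} would give $\delta\leqslant0$. Therefore
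\[
\ip{F_i(z)}{w_i-z_i}>0 .
\]
For $l\neq i$ we have $w_l\in K_l$, so $\ip{F_l(z)}{w_l-z_l}\geqslant0$. Moreover $z\in K[C_+]$, so $\ip{F_l(w)}{z_l-w_l}\geqslant0$ for all $l$. This contradicts Assumption \ref{cf}.

Hence $\ip{p}{w_i-u}<\delta$. Then $w_i$ is a local, and so a global, minimizer of the linear function $\ip{F_i(w)}{\cdot}$ on $C$. It follows that $w\in S(K[C])$.
\end{IEEEproof}

We can now state the main result.

\begin{thm}\label{main}
Let the sets $\Omega_i$ be compact and let Assumption \ref{cf} hold. From every $x(0)\in\Omega$, the communication-free algorithm \eqref{algo} reaches an NE in the prescribed time $T_p$ with speeds
\begin{equation}\label{v}
v_i=\frac{b^iD_i}{T_p},\qquad b=O\big(d^2N\log(2dN)\big).
\end{equation}
The equilibrium $x(T_p)$ does not depend on $x(0)$.
\end{thm}
\begin{IEEEproof}
Feasibility and \eqref{v} follow from Lemma \ref{speed}. We prove the following claim by induction on $s=\dim K=\sum_l\dim K_l$.

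\emph{Claim:} For every $j$ and every $j$-admissible cell $K$ there is a point $\Phi_j(K)\in S(K)$ at which every call $\Seek(r,j,K)$ with $r\geqslant s$ ends, whatever its starting profile.

If $s=0$, then $K$ is a single point and the claim holds. Let $r\geqslant s\geqslant1$. Denote by $K=K^j\supseteq K^{j+1}\supseteq\cdots$ the cells passed on through the successive last slots. By \eqref{Delta} they intersect in a single point $\bar z$, and by Lemma \ref{speed} the call ends at $\bar z$.

Consider a proper trial at depth $r$ in a step $j'\geqslant j$, and let $K'$ be the cell used in (T2). By Lemma \ref{shrink}, $\dim K'\leqslant s-1\leqslant r-1$. So the trial ends at $\Phi_{j'+1}(K')\in S(K')$, and Lemma \ref{valid} applies. The readings after idle trials are not used. Consequently all updates, and hence $\bar z$, are independent of $r$ and of the starting profile. Put $\Phi_j(K)=\bar z$.

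Suppose first that no player ever stops at depth $r$. Lemma \ref{valid} then gives
\[
\emptyset\neq S(K^{j'})\subseteq S(K)\cap K^{j'}\quad\text{for all }j'\geqslant j .
\]
Thus $\bar z$ is a limit of points of the closed set $S(K)$.

Suppose instead that the first stop at depth $r$ occurs in step $j'$, after a trial with cell $K'$ that ended at $z=\Phi_{j'+1}(K')$. Applying Lemma \ref{valid} to this stop and to the earlier cuts gives $z\in S(K)$. The remaining trials of step $j'$ are idle, so $K^{j'+1}=K'$. Since $\dim K'<s$, the induction hypothesis shows that the call $\Seek(r,j'+1,K')$ in the last slot also ends at $z$. Hence $\bar z=z\in S(K)$.

This proves the claim. The theorem follows because $\dim\Omega\leqslant Nd$.
\end{IEEEproof}

For a fixed number of players, the bound \eqref{v} is polynomial in the dimension. For example, two players reach a saddle point of any continuously differentiable convex--concave function on compact convex sets with speeds $O(d^4\log^2(2d))D_i/T_p$.

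\begin{rem}
Exact measurements of the own cost can replace the gradient in Theorem \ref{main}. By Lemma \ref{shrink} the last trial of a step is idle, so each proper trial is followed by a slot in which only player $i$ moves. In the first half of this slot, the player makes short return trips toward points that affinely span $\Omega_i$ and records the one-sided derivatives of $J_i$. These determine $\ip{g}{y-y'}$ for all $y,y'\in\Omega_i$, which is all that \eqref{U} uses. Performing (T1) in the second half at most doubles \eqref{v}.
\end{rem}

\subsection{Seeking without Knowledge of the Game Size}\label{secfree}
We now remove the knowledge of $N$ and $d$, and allow the sets $\Omega_i$ to be unbounded. Call player $i$ \emph{content} at $x$ if $\ip{F_i(x)}{y-x_i}\geqslant0$ for all $y\in\Omega_i$. The player can test this privately. Define
\[
\Omega_i^m=\{y\in\Omega_i:\|y-x_i(0)\|\leqslant2^m\}.
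\]
Stage $m=1,2,\dots$ occupies the interval $[\frac{m-1}{m}T_p,\frac{m}{m+1}T_p]$ and consists of $m$ runs of equal length. All players enter a stage inactive. At the start of each run, a player with $i\leqslant m$ and $n_i\leqslant m$ that is not content becomes active for the rest of the stage.

During a run, the active players execute \eqref{algo} on the sets $\Omega_i^m$. They use $m$ in place of $N$ and $d$, take $D_i=2^{m+1}$, and take the length of the run as the prescribed time. Inactive players stand still. In the schedule, every label up to $m$ that carries no active player is treated as a player with a single action.

\begin{thm}\label{free}
Let the sets $\Omega_i$ be closed and convex, let Assumption \ref{cf} hold, let $x(0)\in\Omega$, and suppose that an NE $x^*$ exists. Let $m$ be the least integer such that
\[
m\geqslant\max\{N,n_1,\dots,n_N\},\quad 2^m>\max_i\|x_i^*-x_i(0)\| .
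\]
Then the staged algorithm stays in $\Omega$, is at an NE at time $\frac{m}{m+1}T_p$, and does not move afterwards. All speeds are at most $(2m)^{cm}/T_p$, where $c$ is an absolute constant.
\end{thm}
\begin{IEEEproof}
Let $\Omega^m=\prod_i\Omega_i^m$. We first show that $S(\Omega^m)\subseteq S(\Omega)$. If $w\in S(\Omega^m)$, then $x^*$ and $w$ satisfy \eqref{pair}, so $\ip{F_i(w)}{x_i^*-w_i}=0$ for all $i$. Hence $x_i^*$ also minimizes $\ip{F_i(w)}{\cdot}$ on $\Omega_i^m$. The ball constraint is inactive at $x_i^*$, so this is the minimum over $\Omega_i$. As $w_i$ attains the same value, $w\in S(\Omega)$.

Let $P_1\subseteq\dots\subseteq P_m$ be the active sets in the runs of stage $m$. Let $P_{m+1}$ consist of $P_m$ and the players that are not content at the end of the stage. If $P_1=\emptyset$, the profile is an NE and nobody moves. Otherwise, since $N\leqslant m$, we have $P_{a+1}=P_a$ for some $a\leqslant m$.

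Apply Theorem \ref{main} to the game restricted to the cell of run $a$. This run ends at a point $w$ at which each active player satisfies \eqref{vi} on $\Omega_i^m$. Each inactive player is content at $w$, and its action lies in $\Omega_i^m$ because the earlier stages used smaller sets. So $w\in S(\Omega^m)\subseteq S(\Omega)$. The next run, if there is one, has the same cell. It ends at the same point $w$ by the last assertion of Theorem \ref{main}, and so do all further runs of the stage. In later stages nobody becomes active.

Let $b_m$ be the value of $b$ for $N=d=m$, so that $b_m=O(m^3\log(2m))$. By Lemma \ref{speed}, the speeds up to stage $m$ are at most $b_m^m2^{m+1}m^2(m+1)/T_p$.
\end{IEEEproof}

A continuous strongly monotone game with closed convex constraints has an NE \cite[Thm.~2.3.3]{FP}. Theorem \ref{free} therefore covers the games of \cite{Qian}, with no graph and no Lipschitz condition. The speeds are bounded and the constraints hold at all times.

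\subsection{Finite Sampling and Measurement Errors}
Algorithm \eqref{algo} takes infinitely many readings. Its \emph{truncation at step $q$} is obtained by letting nobody move in calls with $j>q$. The truncated algorithm reads gradients and changes velocities only at multiples of $T_pb^{-q}$. We also allow each reading to have an arbitrary error of norm at most $\nu$.

\begin{thm}\label{robust}
Let the sets $\Omega_i$ be compact, let every cell have a unique NE, and let $x^*$ be the NE of $\Omega$. For all $q$ and $\nu$, the truncated algorithm stays in $\Omega$ and obeys \eqref{v}. For every $\varepsilon>0$ there are $q_0$ and $\nu_0>0$, depending on the game, such that $\|x(T_p)-x^*\|\leqslant\varepsilon$ whenever $q\geqslant q_0$ and $\nu\leqslant\nu_0$.
\end{thm}
\begin{IEEEproof}
Lemmas \ref{shrink} and \ref{speed} hold for arbitrary readings and are not affected by truncation. This proves the first assertion.

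For $\eta\geqslant0$, let $\theta(\eta)$ be the largest value of $\|z-w\|$ over $z,w\in\Omega$ such that, for all $l$,
\[
\ip{F_l(z)}{w_l-z_l}\geqslant-\eta,\qquad \ip{F_l(w)}{z_l-w_l}\geqslant0 .
\]
Since \eqref{pair} forces $z=w$, compactness gives $\theta(\eta)\to0$ as $\eta\to0$. Let $\varpi$ be a nondecreasing modulus of continuity of $F$ on $\Omega$.

Let $e_s$ be the supremum of the distance between the end point of $\Seek(r,j,K)$ and the NE of $K$. The supremum is over all calls with $\dim K\leqslant s\leqslant r$, all starting profiles and all errors of norm at most $\nu$. We show by induction that $e_s\to0$ as $q\to\infty$ and $\nu\to0$. Clearly $e_0=0$. For $s\geqslant1$, the induction hypothesis gives
\[
\eta:=\big(\nu+\varpi(e_{s-1})\big)\max_lD_l\to0 .
\]
Fix $j_0$. Take $q\geqslant j_0$ so large, and $\nu$ so small, that $\theta(\eta)$ is less than the margin $\delta$ of every step up to $j_0$.

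Consider a proper trial at depth $r$ in such a step, with the notation of Section \ref{secalg}. Let $z$ be the NE of $K[C^0]$. Then $\|g-F_i(z)\|\leqslant\nu+\varpi(e_{s-1})$. Let $y'$ attain the minimum in \eqref{U}. For $y\in C\setminus U$ we obtain
\begin{equation}\label{approx}
\ip{F_i(z)}{y-z_i}\geqslant\ip{F_i(z)}{y-y'}\geqslant-\eta ,
\end{equation}
using \eqref{vi} and then $\ip{g}{y-y'}\geqslant0$.

If the player cuts, let $w$ be the NE of $K[C_+]$. If $\ip{p}{w_i-u}=\delta$, then $w_i\notin U$, and \eqref{approx} gives $\delta\leqslant\|w-z\|\leqslant\theta(\eta)$, a contradiction. So the new constraint is inactive, and the cut does not change the NE. If the player stops, then $U=\emptyset$, and \eqref{approx} shows that the NE of $K[C]$ is within $\theta(\eta)$ of the new NE $z$.

Each step contains at most one stop. After step $j_0$, the end point of the call and the current NE lie in a common cell of diameter at most $\Delta_{j_0+1}$. A call with $j>j_0$ has such a cell from the start. Hence
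\[
e_s\leqslant j_0\,\theta(\eta)+\Delta_{j_0+1}.
\]
So $\limsup e_s\leqslant\Delta_{j_0+1}$ for every $j_0$, which gives $e_s\to0$. Take $s=Nd$.
\end{IEEEproof}

\subsection{Uniqueness Alone Is Not Sufficient}
Assumption \ref{cf} cannot be replaced by uniqueness of the NE for the given constraints, even if the players pool all their measurements. Fix the feasible sets and $x(0)$. A deterministic algorithm assigns a trajectory to each game. Call it \emph{trajectory-based} if the following holds: when it produces $x(\cdot)$ in one game, and the costs of a second game agree with those of the first on a neighborhood of $x([0,t])$, it produces the same trajectory on $[0,t]$ in the second game. This permits any communication and any computation. It excludes only evaluations of the costs away from the profiles that have been played.

Let $B$ be the open unit ball of $\mathbb R^3$, and let $\Omega_1=\Omega_2$ be the closed ball of radius $2$ about the origin. Fix $\varepsilon\in(0,1]$. For a smooth diffeomorphism $\psi$ of $\mathbb R^3$ that is the identity outside a compact subset of $B$, define
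\begin{equation}\label{hard}
\begin{aligned}
J_1&=\tfrac12\|x_1-x_2\|^2,\\
J_2&=\tfrac12\|x_2-x_1+\varepsilon\psi(x_1)\|^2 .
\end{aligned}
\end{equation}
Each cost is strongly convex in the own action. The best responses $x_1=x_2$ and $x_2=x_1-\varepsilon\psi(x_1)$ are always feasible. So the unique NE is $(a,a)$, where $a=\psi^{-1}(0)\in B$. On $\Omega$, the pseudo-gradient is within $2\varepsilon$ of the monotone map $(x_1-x_2,\,x_2-x_1)$.

\begin{thm}\label{lower}
Let $v,T_p>0$. Consider a deterministic trajectory-based algorithm for which $x_1(\cdot)$ is $v$-Lipschitz in all games \eqref{hard}. Then $\|x_1(T_p)-a\|\geqslant1/4$ in at least one of these games.
\end{thm}
\begin{IEEEproof}
Suppose not. We construct maps $\psi_k$ with zeros $a_k$, and times $t_k<T_p$. Let $\Gamma_k=x_1([0,t_k])$ in the game of $\psi_k$. We maintain $a_k\notin\Gamma_k$, starting from $t_0=0$ and any $\psi_0$ with $a_0\neq x_1(0)$.

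The Lipschitz curve $\Gamma_k$ is compact and has measure zero. So we can choose $a_{k+1}\in B\setminus\Gamma_k$ with $\|a_{k+1}-x_1(t_k)\|>3/4$. For $a'\in\{a_k,a_{k+1}\}$, the cone
\[
\{a'+s(y-a'):s\geqslant0,\ y\in\Gamma_k\}
\]
is a locally Lipschitz image of a planar set, and thus has measure zero in $\mathbb R^3$. Choose $y^*\in B$ outside both cones. The segments $[a_{k+1},y^*]$ and $[y^*,a_k]$ then lie in the open set $B\setminus\Gamma_k$.

For each segment, take a smooth vector field with compact support in $B\setminus\Gamma_k$ that equals the displacement vector along that segment. Composing the two time-one flows gives a diffeomorphism $\chi$ with $\chi(a_{k+1})=a_k$. Put $\psi_{k+1}=\psi_k\circ\chi$. Its zero is $a_{k+1}$, and it agrees with $\psi_k$ near $\Gamma_k$. So the trajectory is unchanged on $[0,t_k]$.

In the new game, $\|x_1(t)-a_{k+1}\|$ exceeds $3/4$ at $t_k$ and, by supposition, is below $1/4$ at $T_p$. Let $t_{k+1}<T_p$ be the first time after $t_k$ at which it equals $1/4$. Then $a_{k+1}\notin\Gamma_{k+1}$ and $t_{k+1}-t_k\geqslant1/(2v)$. This cannot hold for all $k$.
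\end{IEEEproof}

\section{Illustrative Examples}\label{ex}
The following examples are analytical and involve no simulation.

First consider three power producers with outputs $x_i\in[0,1]$. The price received by producer $i$ falls with the output of producer $i+1$, indices being taken modulo $3$:
\[
J_i=\tfrac12x_i^2+x_i\,\varphi_i(x_{i+1}),
\]
where $\varphi_i$ is continuous and nondecreasing. Suppose that $(z_i-w_i)(F_i(z)-F_i(w))\leqslant0$ for all $i$. A nonzero $z_i-w_i$ then forces $z_{i+1}-w_{i+1}$ to have the opposite sign, which is impossible around an odd cycle. So $F$ is a P-function. For $N=3$ and $d=1$, \eqref{M} gives $b=473$. Theorem \ref{main} applies with speeds $473^i/T_p$, however steep the $\varphi_i$ are.

For $\varphi_i(y)=\gamma y-(1+\gamma)/2$, the NE is $x_i=1/2$. The Jacobian of $F$ has two eigenvalues with real part $1-\gamma/2$. When $\gamma>2$, the game is not monotone and gradient play is unstable at the NE. No common time conversion changes this.

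Second, consider two players on $[-1,1]$ with
\[
J_1=\tfrac\mu2x_1^2+x_1x_2,\qquad J_2=\tfrac\mu2x_2^2-x_1x_2 .
\]
For $\mu>0$ the game is strongly monotone. Gradient play from $(1,0)$ satisfies $\|x(t)\|=e^{-\mu t}$ and $\|\dot x\|=\sqrt{1+\mu^2}\,\|x\|$, so its orbit has length $\sqrt{1+\mu^2}/\mu$. Every time conversion that meets the deadline therefore has peak speed above $1/(\mu T_p)$. For $\mu=0$ the orbit is a circle and never approaches the NE. In contrast, \eqref{M} gives $b=303$, and algorithm \eqref{algo} arrives on time with speeds at most $2\cdot303^2/T_p$ for every $\mu\geqslant0$.

\section{Conclusion}\label{con}
In coordination-free convex games with compact private constraints, players with a common clock and distinct labels can reach an exact NE at a prescribed time from their own gradients alone. The speed bound does not depend on the costs, and it is polynomial in the dimension for a fixed number of players. Uniqueness of the NE under all private constraints is sufficient for such a bound. For deterministic trajectory-based algorithms, uniqueness under the given constraints is not. We have not shown that Assumption \ref{cf} is necessary, and we do not know whether the exponential dependence on $N$ or the common clock can be avoided.

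\begin{thebibliography}{99}
\bibitem{Nash} J.~Nash, ``Non-cooperative games,'' \emph{Annals of Mathematics}, vol.~54, no.~2, pp.~286--295, 1951.
\bibitem{Rosen} J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $N$-person games,'' \emph{Econometrica}, vol.~33, no.~3, pp.~520--534, 1965.
\bibitem{GN} D.~Gale and H.~Nikaido, ``The Jacobian matrix and global univalence of mappings,'' \emph{Mathematische Annalen}, vol.~159, pp.~81--93, 1965.
\bibitem{FP} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{Scutari} G.~Scutari, F.~Facchinei, J.-S. Pang, and D.~P. Palomar, ``Real and complex monotone communication games,'' \emph{IEEE Transactions on Information Theory}, vol.~60, no.~7, pp.~4197--4231, 2014.
\bibitem{Ye2017} M.~Ye and G.~Hu, ``Distributed Nash equilibrium seeking by a consensus based approach,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~9, pp.~4811--4818, 2017.
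\bibitem{Gadjov} D.~Gadjov and L.~Pavel, ``A passivity-based approach to Nash equilibrium seeking over networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, no.~3, pp.~1077--1092, 2019.
\bibitem{Ye2021} M.~Ye and G.~Hu, ``Adaptive approaches for fully distributed Nash equilibrium seeking in networked games,'' \emph{Automatica}, vol.~129, p.~109661, 2021.
\bibitem{Frihauf} P.~Frihauf, M.~Krsti\'c, and T.~Ba\c{s}ar, ``Nash equilibrium seeking in noncooperative games,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, no.~5, pp.~1192--1207, 2012.
\bibitem{NoComm} ``Nash equilibrium seeking without agent communications,'' arXiv:2612.18109, 2026.
\bibitem{Hart} S.~Hart and A.~Mas-Colell, ``Uncoupled dynamics do not lead to Nash equilibrium,'' \emph{American Economic Review}, vol.~93, no.~5, pp.~1830--1836, 2003.
\bibitem{Toonsi} S.~A. Toonsi and J.~S. Shamma, ``Higher-order uncoupled dynamics do not lead to Nash equilibrium -- except when they do,'' arXiv:2304.04282, 2023.
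\bibitem{Poveda} J.~I. Poveda, M.~Krsti\'c, and T.~Ba\c{s}ar, ``Fixed-time Nash equilibrium seeking in non-cooperative games,'' arXiv:2012.13022, 2020.
\bibitem{Feng} Z.~Feng and G.~Hu, ``Prescribed-time fully distributed Nash equilibrium seeking in noncooperative games,'' arXiv:2009.11649, 2020.
\bibitem{Zhao} Y.~Zhao, Q.~Tao, C.~Xian, Z.~Li, and Z.~Duan, ``Prescribed-time distributed Nash equilibrium seeking for noncooperation games,'' \emph{Automatica}, vol.~151, p.~110933, 2023.
\bibitem{Mudrik} L.~Mudrik, I.~Kaminer, S.~Kragelund, and A.~H. Clark, ``Prescribed-time distributed generalized Nash equilibrium seeking,'' arXiv:2603.16865, 2026.
\bibitem{Qian} S.~Qian, ``Fully distributed adaptive Nash equilibrium seeking algorithm for constrained noncooperative games with prescribed performance,'' arXiv:2411.02719, 2024.
\bibitem{Manselli} P.~Manselli and C.~Pucci, ``Maximum length of steepest descent curves for quasi-convex functions,'' \emph{Geometriae Dedicata}, vol.~38, pp.~211--227, 1991.
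\bibitem{Gupta} C.~Gupta, S.~Balakrishnan, and A.~Ramdas, ``Path length bounds for gradient descent and flow,'' arXiv:1908.01089, 2019.
\bibitem{Argue} C.~J. Argue, S.~Bubeck, M.~B. Cohen, A.~Gupta, and Y.~T. Lee, ``A nearly-linear bound for chasing nested convex bodies,'' arXiv:1806.08865, 2018.
\bibitem{Bubeck} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke, ``Chasing nested convex bodies nearly optimally,'' arXiv:1811.00999, 2018.
\bibitem{Shellman} S.~Shellman and K.~Sikorski, ``A recursive algorithm for the infinity-norm fixed point problem,'' \emph{Journal of Complexity}, vol.~19, no.~6, pp.~799--834, 2003.
\bibitem{Fearnley} J.~Fearnley, S.~Gordon, R.~Mehta, and R.~Savani, ``Unique end of potential line,'' \emph{Journal of Computer and System Sciences}, vol.~114, pp.~1--35, 2020.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
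\bibitem{Lee} J.~C.~H. Lee and P.~Valiant, ``Optimizing star-convex functions,'' in \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 2016.
\bibitem{HPV} M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis, ``Exponential lower bounds for finding Brouwer fixed points,'' \emph{Journal of Complexity}, vol.~5, no.~4, pp.~379--416, 1989.
\end{thebibliography}

\end{document}
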